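# Infinite split rank and large coefficients in survivable cutset polyhedra with reserved capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the mixed-integer polyhedron $F_n(L)$ of Bienstock and Muratore, in which capacity is installed and reserved on the $n$ elements of a cut so that $L$ reserved units survive any single failure. For integral $L$ we find the least $d\ge1$ such that finitely many rounds of $d$-dimensional lattice cuts (split cuts, when $d=1$) produce this polyhedron. It is the maximum of $1$ and the residues of $-L$ modulo the positive integers below $\min\{n,L\}$, and with this $d$, $n$ rounds suffice. The threshold can be as large as $n-2$, so mixed-integer rounding can fail on a cut with four elements. The lower bound extends to fractional $L$ and to formulations with extra continuous variables. For fixed $L$ and large $n$ we also construct facets with $\Omega(n)$ distinct coefficients, the largest of which is $2^{\Omega(n)}$ in any integral scaling.

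## 1 Introduction.

Cutting-plane algorithms for network design draw many of their inequalities from a single cut of the network. Suppose the cut has $n$ elements, element $j$ receives an integral capacity $x_j$, and an integral amount $L$ must remain when any one element fails. Adding the $n$ failure constraints and rounding gives

$$x_1+\cdots+x_n\ \ge\ \Big\lceil \frac{n}{n-1}L\Big\rceil. \tag{1}$$

Bienstock and Muratore [3], and independently Magnanti and Wang [12], described the convex hull of this model. Each facet has at most two distinct coefficients.

In Section 4 of [3] a continuous amount $f_j\le x_j$ is *reserved* on each element, and it is the reserved capacity that must survive. The resulting polyhedron is called $F_n(L)$. Bienstock and Muratore derive inequalities for it by mixed-integer rounding (MIR) and by disjunctions on sums of capacities, and they observe that its structure is more complicated. We ask how far such methods can go.

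For example, when $n=L=4$, inequality (1) reads $x_1+x_2+x_3+x_4\ge6$. The stronger inequality

$$x_1+x_2+x_3+f_4\ \ge\ 6 \tag{2}$$

is also valid, but we will see that no finite sequence of MIR or split cuts implies it.

In Section 2 we define a hierarchy of cuts, indexed by the number of integrality conditions used at once, and state the exact level that $F_n(L)$ requires when $L$ is integral. Section 3 proves a lower bound for all rational $L$, and Section 4 proves the matching upper bound for integral $L$. Section 5 shows that the two-coefficient property is lost as well. For fixed $L$ and large enough $n$, any prescribed increasing sequence of rationals occurs, up to translation, among the capacity coefficients of a facet.

Infinite split rank was discovered by Cook, Kannan and Schrijver [5]. Their example was extended to multi-branch split cuts by Li and Richard [11] and by Dash and Günlük [7], and to lattice cuts by Dash, Günlük and Morán [8]. General criteria for finite rank appear in [2] and [9]. Our lower bound uses the method of [5], [7], [8], in which a point above a lattice-free polytope is shown to survive each round. The sets in those papers were designed for that purpose. Here the set is an existing network design model, and we determine its threshold for every $n$ and every integral $L$.

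Other standard relaxations behave differently. Without survivability, inequalities obtained by MIR describe the directed cutset polyhedron with one commodity and one facility [1], and mixing inequalities have finite MIR rank [6]. For results in the spirit of Section 5, on a matching polytope, see [14].

## 2 The model and its closures.

Let $n\ge2$, let $E=\{1,\dots,n\}$, and let $L>0$ be rational. We write $w(S)=\sum_{j\in S}w_j$, and use $\chi^S$ for incidence vectors and $e_i$ for unit vectors. Let $R=R_n(L)$ be the set of real pairs $(x,f)$ with

$$f(E\setminus i)\ge L,\qquad 0\le f_i\le x_i,\qquad\forall i\in E. \tag{3}$$

With $t(f)=f(E)-L$, the first constraints in (3) become

$$f_i\le t(f),\qquad\forall i\in E. \tag{4}$$

A point of $R$ is *feasible* if $x$ is integral, and $F=F_n(L)$ is the convex hull of the feasible points. By Meyer's theorem [13], $F$ is a rational polyhedron with the same recession cone as $R$. This cone is generated by the vectors $(e_i,0)$ and $(e_i,e_i)$. Hence $F$ is pointed and full-dimensional, and every valid inequality $cx+af\ge\beta$ has $c\ge0$ and $c+a\ge0$.

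Let $Q$ be a convex set of points $(x,y)$, where $y$ collects the continuous variables. Its *$d$-dimensional lattice closure* [8] is

$$\mathcal L_d(Q)=\bigcap_{\Pi\in Z^{d\times n}}\operatorname{conv}\{(x,y)\in Q:\ \Pi x\in Z^d\}.$$

We write $\mathcal L_d^{\rho}$ for the $\rho$-fold iterate. For $d=1$ this is the split closure [8], which satisfies all MIR inequalities. In general $\mathcal L_d(Q)$ satisfies every *$d$-branch split cut*, that is, every inequality valid for $Q$ after the removal of $d$ strips $\pi_0<\pi x<\pi_0+1$ with $(\pi,\pi_0)$ integral.

The *$d$-rank* of a valid inequality is the least $\rho$ for which it holds on $\mathcal L_d^\rho(R)$, and is infinite if there is no such $\rho$. Let $\delta(n,L)$ be the least $d\ge1$ such that $\mathcal L_d^\rho(R)=F$ for some finite $\rho$. Taking $\Pi$ to be the identity shows that $\delta(n,L)\le n$.

For an integer $M\ge0$ put

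$$\mu(n,M)=\max\Big\{\,j\Big\lceil \frac Mj\Big\rceil-M:\ j\in Z,\ 1\le j<\min\{n,M\}\Big\},$$

where an empty maximum is $0$.

**Theorem 2.1** *Let $L$ be a positive integer and let $d=\max\{1,\mu(n,L)\}$. Then $\delta(n,L)=d$, and $\mathcal L_d^{\,n}(R_n(L))=F_n(L)$.*

This follows from Theorems 3.3 and 4.3 below. We first record its consequences.

**Corollary 2.2** *Let $L$ range over the positive integers.*

*(a) Finitely many rounds of split cuts yield $F_n(L)$ if and only if every positive integer $j<\min\{n,L\}$ divides $L$ or $L+1$. In that case $n$ rounds suffice.*

*(b) For $n\ge3$ the largest value of $\delta(n,L)$ is $n-2$, and it is attained at $L=n$.*

*(c) For fixed $0<\epsilon<1$, the density of those $L$ with $\delta(n,L)<(1-\epsilon)n$ tends to $0$ as $n\to\infty$.*

Proof. The number $j\lceil L/j\rceil-L$ is the residue of $-L$ modulo $j$. This gives (a) and (b).

For (c), let $j$ be a prime with $(1-\epsilon/2)n\le j<n$. For large $n$, at most a fraction $1-\epsilon/4$ of the residues modulo $j$ lie below $(1-\epsilon)n$. Residues modulo different primes are independent, and by the prime number theorem the number of such primes tends to infinity. ■

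**Example 2.3** *Let $n=8$ and let $L\ge8$ be integral. Split cuts suffice exactly when $L$ is congruent to $0$ or $-1$ modulo each of $5$, $7$ and $12$. This holds for 8 of the 420 residue classes modulo 420.*

**Remark 2.4** *The pure-integer model needs only one round of split cuts. Its linear relaxation meets each hyperplane $x(E)=K$, $K\in Z$, in an integral polytope [3, Section 2.1], so the single row $\Pi=(1,\dots,1)$ gives the convex hull.*

## 3 The lower bound.

Let $J\subseteq E$ and $j=|J|$, and let $m$ be an integer with $1\le d<m<j$. Define

$$K=\{z\in[0,2]^J:\ z(J)=m\}.$$

This polytope is integral. Let $K_Z$ be its set of integer points. By symmetry their average is $\bar z=(m/j,\dots,m/j)$. Vectors indexed by $J$ are extended to $E$ by zeros. The next two lemmas adapt the arguments of [7], [8] to $K$.

**Lemma 3.1** *For every integral $d\times j$ matrix $\Pi$ there is $z\in K$ such that $\Pi z$ is integral and $1/j\le z_i\le2-1/j$ for all $i\in J$.*

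Proof. Append a row of ones to $\Pi$. The resulting matrix has rank at most $m$. Discard dependent rows, and choose a column basis whose determinant has the largest absolute value. By Cramer's rule, every column is a combination of the basic columns with coefficients in $[-1,1]$.

Enlarge the basis to a set $B$ of exactly $m$ columns. For each $i\in J\setminus B$ we then have numbers $|\kappa_{ib}|\le1$ such that $e_i-\sum_{b\in B}\kappa_{ib}e_b$ lies in the kernel of $\Pi$ and has coordinate sum zero. Set

$$z=\chi^B+\frac1j\sum_{i\in J\setminus B}\Big(e_i-\sum_{b\in B}\kappa_{ib}e_b\Big).$$

Then $z(J)=m$, and $\Pi z=\Pi\chi^B$ is integral. Also $z_i=1/j$ for $i\notin B$, and $|z_b-1|\le(j-m)/j$ for $b\in B$. ■

**Lemma 3.2** *Let $Q$ be convex and let $x^0\in Z^n$. Suppose that for each $v\in K_Z$ the set $Q$ contains a point $p_v$ with $x$-part $x^0-v$, and let $o$ be the average of these points. Suppose $Q$ also contains a point $p$ with $x$-part $x^0-\bar z$. Then for every $\rho$ there is $0<\theta\le1$ with*

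$$o+\theta(p-o)\in\mathcal L_d^\rho(Q).$$

Proof. Let $\nu=|K_Z|$ and $\lambda=1/(2j)$. We show that

$$p'=\frac{\lambda p+\nu o}{\lambda+\nu}$$

belongs to $\mathcal L_d(Q)$. Since $p'$ has the same $x$-part as $p$, and the points $p_v$ belong to every closure, the lemma then follows by induction.

Fix $\Pi\in Z^{d\times n}$, and apply Lemma 3.1 to its columns in $J$. The bounds on $z$ give $(z-\lambda\bar z)/(1-\lambda)\in K$. Thus

$$z=\lambda\bar z+\sum_{v\in K_Z}\lambda_vv,\qquad\lambda_v\ge0,\qquad\sum_v\lambda_v=1-\lambda.$$

The point $p_\Pi=\lambda p+\sum_v\lambda_vp_v$ lies in $Q$ and has $x$-part $x^0-z$. So $\Pi x$ is integral at $p_\Pi$, as it is at each $p_v$. Finally,

$$p'=\frac{p_\Pi+\sum_v(1-\lambda_v)p_v}{\lambda+\nu}$$

is a convex combination of these points. As $\Pi$ was arbitrary, $p'\in\mathcal L_d(Q)$. ■

Extra continuous variables can make split cuts stronger [4], so we allow them. We also allow all valid inequalities in $x$ alone to be added at the start. To this end, let $R^*$ consist of the points of $R$ whose $x$-part lies in the projection of $F$.

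**Theorem 3.3** *Let $L>0$ be rational, and suppose*

$$1\le d<\max\{\mu(n,\lceil L\rceil),\ \mu(n-1,\lfloor L\rfloor)\}. \tag{5}$$

*Let $Q$ be a convex set, in the variables $x$, $f$ and any further continuous variables, whose projection onto $(x,f)$ contains $R^*$. Then for every $\rho$ the projection of $\mathcal L_d^\rho(Q)$ contains a point outside $F$. In particular, $\delta(n,L)>d$.*

Proof. Choose $M\in\{\lceil L\rceil,\lfloor L\rfloor\}$ and $j$ attaining the maximum in (5). Put

$$J=\{1,\dots,j\},\qquad k=\lceil M/j\rceil,\qquad m=jk-M.$$

Then $d<m<j$, $k\ge2$, and $1<M/j<k$.

In each of two cases we construct feasible points $p_v$ and a point $p\in R$ with the $x$-parts required by Lemma 3.2. All of them lie in $R^*$, since $p$ has the same $x$-part as $o\in F$. We may therefore lift them to $Q$ and apply the lemma. It remains to show that $p^\theta=o+\theta(p-o)$ lies outside $F$ for $0<\theta\le1$.

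All the points will have $f_i=x_i$ for $i\in J$, and $x(J)=M$. Unspecified coordinates are zero.

*Case 1: $M=\lceil L\rceil$ and $j\le n-1$.* Let $x^0_i=k$ for $i\le j+1$. Set

$$f_{j+1}=L-M+k\ \text{ at }p_v,\qquad f_{j+1}=L-M+M/j\ \text{ at }p.$$

Then $t(f)=k$ at $p_v$ and $t(f)=M/j$ at $p$, so these points lie in $R$ by (4).

Suppose $p^\theta$ is a convex combination of feasible points, with positive weights. Each of them has $x_i=0$ for $i>j+1$. The failure of element $j+1$ therefore forces $x(J)\ge M$. Since the average of $x(J)$ is $M$, each has $x(J)=M$, and hence $x_i\ge k$ for some $i\in J$. The failure of this $i$ gives $f_{j+1}\ge L-M+k$. But $p^\theta$ violates this inequality.

*Case 2: $M=\lfloor L\rfloor<L$ and $j\le n-2$.* Put $\phi=L-M$. Let $x^0_i=k$ for $i\le j+1$, and let $x^0_{j+2}=1$. Set $f_{j+2}=\phi$ at all the points, and

$$f_{j+1}=k\ \text{ at }p_v,\qquad f_{j+1}=M/j\ \text{ at }p.$$

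Again $t(f)$ equals $k$ and $M/j$ respectively, and the points lie in $R$.

Suppose $p^\theta$ is a convex combination of feasible points, with positive weights. Each of them has $x_i=0$ for $i>j+2$, and so satisfies

$$(x(J)-M)+f_{j+2}\ge\phi,\qquad \phi\,(x(J)-M)+f_{j+2}\ge\phi.$$

The first inequality comes from the failure of $j+1$. The second follows from the first if $x(J)\le M$, and from $f_{j+2}\ge0$ if $x(J)\ge M+1$.

Both are tight at $p^\theta$, and hence at each point of the combination. So each such point has $x(J)=M$ and $f_{j+2}=\phi$. As before, $x_i\ge k$ for some $i\in J$, and the failure of $i$ gives $f_{j+1}\ge k$. But $p^\theta$ has $f_{j+1}<k$. ■

Taking $j=n-1$ in Case 1 exhibits a simple inequality of infinite rank.

**Proposition 3.4** *Let $n\ge4$, let $k\ge2$ be an integer, and let $L=(n-1)(k-1)+\phi$ with $\phi$ rational and $0<\phi\le1$. The inequality*

$$x_1+\cdots+x_{n-1}+f_n\ \ge\ L+k \tag{6}$$

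*is valid for $F_n(L)$ and has infinite $d$-rank for $1\le d\le n-3$. If $\phi<1$ it defines a facet.*

Proof. Let $J=E\setminus n$. A feasible point has $x(J)\ge L$, so $x_i\ge k$ for some $i\in J$. The failure of $i$ then gives (6). In Case 1 above with $j=n-1$ we have $m=n-2$, and every $p^\theta$ violates (6). This proves the rank statement.

Now let $\phi<1$. For $i\in J$, consider the tight feasible point with

$$x_i=f_i=k,\qquad x_l=f_l=k-1\quad(l\in J\setminus i),\qquad x_n=k,\qquad f_n=k-1+\phi.$$

By (4), each of the following changes keeps it feasible and tight:

- raising $x_n$ by $1$;
- lowering $f_i$ by $1-\phi$;
- raising $x_l$ and $f_l$ by $1$ for one $l\in J\setminus i$, while lowering $f_n$ by $1$.

As $i$ varies, these changes give $2n-1$ linearly independent directions. ■

Inequality (2) is the case $n=4$, $k=2$, $\phi=1$. The construction in Section 4 of [3] can itself produce inequalities of infinite split rank.

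**Example 3.5** *Take Example 4.1 of [3], with $n=15$ and $I=\{1,2,3\}$, but lower $L$ from $40.6$ to $39.6$. Write $J=E\setminus I$. The construction there now gives*

$$f(I)+1.3\,x(J)\ \ge\ 52.8. \tag{7}$$

*It is valid because $f(I)\ge1.5(L-x(J))$ covers $x(J)\le33$, while $f(I)\ge L-x(J)+3$ holds for $x(J)\ge34$.*

*Apply Lemma 3.2 with $d=1$, $m=2$ and $x^0=(3,\dots,3)$. At $p_v$, let $f=x$ on $J$ and $f=(3,3,2.6)$ on $I$. At $p$, let $f_i=17/6$ for all $i$. The left-hand side of (7) is $52.8$ at each $p_v$ and $52.7$ at $p$. Hence (7) has infinite split rank, and so does any strengthening of it.*

## 4 The upper bound for integral demands.

In this section $L$ is a positive integer, $\mu=\mu(n,L)$ and $d=\max\{1,\mu\}$. Fix an inequality

$$cx+af\ \ge\ \beta \tag{8}$$

valid for $F$, and let $C=\{i:c_i>0\}$ and $g=c+a$. A *violator* is a point of $R$ that violates (8). The violators form a convex set. If $(x,f)$ is a violator then so is $(f,f)$, because $c\ge0$. We assume that violators exist, since otherwise (8) has rank zero.

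**Lemma 4.1** *There is an integer $q\ge0$ such that every violator has $q<t(f)<q+1$.*

Proof. For an integer $\tau$, the polytope

$$\{f:\ 0\le f_i\le\tau\ \ \forall i,\quad f(E)=L+\tau\}$$

is integral or empty. So $(f,f)\in F$ for each of its points $f$, and no violator has $t(f)=\tau$. The claim follows from convexity and from $t(f)\ge0$. ■

The next lemma is the main step. It shows that at most $\mu$ coordinates detect every violator.

**Lemma 4.2** *Suppose $q\ge1$. There is a set $T\subseteq C$ with $|T|\le\mu$ such that every violator has $f_i>q$ for some $i\in T$.*

Proof. Number the elements so that $g_1\le\cdots\le g_n$. Let $T$ consist of the first $\min\{\mu,|C|\}$ elements of $C$. Suppose some violator has $f_i\le q$ for all $i\in T$. Then the minimum of $gf$ over the polytope

$$W=\{f:\ q\le t(f)\le q+1,\quad0\le f_i\le q\ \ (i\in T),\quad0\le f_i\le t(f)\ \ (i\notin T)\}$$

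is less than $\beta$. Let $f$ be the lexicographically largest minimizer, which is a vertex of $W$, and write $t=t(f)$. The point $(f,f)$ is a violator, so $q<t<q+1$.

At most one of the two bounds on each $f_i$ is tight, because $0<q<t$. A vertex has $n$ linearly independent tight constraints, so exactly one bound is tight for each $i$. Thus $f_i\in\{0,q\}$ on $T$, and $f_i\in\{0,t\}$ off $T$. Let $A=\{i:f_i=t\}$.

If $A$ were empty, then $f$ and $t$ would be integral. If $A=\{l\}$, then no tight constraint would involve $f_l$, since $f_l\le t(f)$ reads $f(E\setminus l)\ge L$. Hence $|A|\ge2$.

If $A\cap C=\emptyset$, then $f$ is integral on $C$, and $(\lceil f\rceil,f)$ is a feasible point violating (8). So there is $l\in A\cap C$. Since $l\notin T$, we have $|T|=\mu$, and every element of $T$ precedes $l$.

Suppose $f_i=0$ for some $i\in T$. Moving a small amount from $f_l$ to $f_i$ keeps us in $W$, does not increase $gf$, and increases $f$ lexicographically. This is impossible, so $f_i=q$ throughout $T$. Therefore

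$$L=\mu q+(|A|-1)t.$$

Put $j=\mu+|A|-1$, so that $1\le j\le n-1$. From $q<t<q+1$ we obtain

$$jq<L<j(q+1)-\mu.$$

It follows that $j<L$, that $\lceil L/j\rceil=q+1$, and that $j\lceil L/j\rceil-L>\mu$. This contradicts the definition of $\mu$. ■

**Theorem 4.3** *Let $L$ be a positive integer and $d=\max\{1,\mu(n,L)\}$. Every inequality (8) valid for $F_n(L)$ has $d$-rank at most $|C|$.*

Proof. We use induction on $s=|C|$. If $s=0$, then (8) holds on $R$, because rounding up $x$ turns any point of $R$ into a feasible point with the same $f$.

Let $s\ge1$ and $Q=\mathcal L_d^{s-1}(R)$. We may assume that violators exist. Take $q$ from Lemma 4.1.

We first show that violators in $Q$ have $x_i<q+1$ for all $i\in C$. Suppose instead that a violator $p\in Q$ has $x_i\ge q+1$ for some $i\in C$. Then $p$ also violates

$$\sum_{l\ne i}c_lx_l+af\ \ge\ \beta-c_i(q+1). \tag{9}$$

Let $V$ be the convex set of points of $R$ that violate (9). If a point of $V$ has $t(f)\le q+1$, then by (4) resetting $x_i$ to $q+1$ gives a point of $R$, and this point violates (8). By Lemma 4.1, no point of $V$ has $t(f)=q+1$. Since $p\in V$ has $t(f)<q+1$, convexity gives $t(f)<q+1$ throughout $V$.

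A feasible point in $V$ could therefore be turned into a feasible violator of (8). So there is none, and (9) is valid for $F$. It has $s-1$ nonzero capacity coefficients, so by induction it holds on $Q$. This contradicts $p\in Q$.

Next we find a set $T$ with $|T|\le d$ such that

$$\text{every violator in }Q\text{ has }q<x_i<q+1\text{ for some }i\in T. \tag{10}$$

If $q\ge1$, the set from Lemma 4.2 will do, since $x\ge f$.

If $q=0$, let $T=\{i\}$ for any $i\in C$, and consider

$$\sum_{l\ne i}c_lx_l+af+\Lambda f_i\ \ge\ \beta. \tag{11}$$

This holds at each vertex of $F$ with $f_i=0$, because such a point remains feasible when $x_i$ is set to zero. For large $\Lambda$ it holds at the finitely many other vertices, and its left-hand side is nonnegative on the generators of the recession cone. Thus (11) is valid for $F$, and by induction it holds on $Q$. At a point of $Q$ with $x_i=0$ we have $f_i=0$, so (11) coincides with (8). Hence violators in $Q$ have $x_i>0$, which proves (10).

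By (10), inequality (8) holds at every point of $Q$ whose coordinates $x_i$, $i\in T$, are integral. It therefore holds on $\mathcal L_d(Q)$. ■

Together with Theorem 3.3, this proves Theorem 2.1.

**Remark 4.4** *The induction uses only the strips $q<x_i<q+1$ in (10). So Theorem 2.1 also holds for $d$-branch split cuts, even if each branch must be on a single variable. For integral $L$, disjunctions on sums of capacities, or on arbitrary integral combinations of them, do not lower the threshold.*

## 5 The coefficients of facets.

Let $L>0$ again be rational. We now show that the facets can be complicated even when split cuts suffice, as they do for $L=1$.

**Theorem 5.1** *Let $\gamma_1<\cdots<\gamma_s$ be rationals, with $s\ge3$. Put $\Delta_i=\gamma_{i+1}-\gamma_i$, and write $\Delta_{i+1}/\Delta_i=y_i/y_i'$ with positive integers $y_i,y_i'$. Suppose $h$ is an integer with*

$$h\ge L+1,\qquad h\ge s+\sum_{i=1}^{s-2}(y_i+y_i'),\qquad n\ge3h.$$

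*Then $F_n(L)$ has a facet whose capacity coefficients satisfy $c_i-c_1=\gamma_i-\gamma_1$ for $1\le i\le s$.*

The proof builds a face whose points force these relations. It is convenient in this section to write inequalities as

$$cx+\frac1L\,af\ \ge\ \beta. \tag{12}$$

For $A\subseteq E$ with $|A|\ge2$, define

$$\sigma(A)=(|A|-1)(c(A)-\beta)+a(A),\qquad p(A)=\Big(\chi^A,\ \frac{L}{|A|-1}\chi^A\Big).$$

The point $p(A)$ is feasible when $|A|\ge L+1$. It is tight for (12) exactly when $\sigma(A)=0$.

**Lemma 5.2** *If $c\ge0$, $a\ge0$, and $\sigma(A)\ge0$ whenever $|A|\ge2$, then (12) is valid for $F$.*

Proof. Let $(x,f)$ be feasible. Minimize $af'$ over all $f'\ge0$ that satisfy (4) and vanish outside the support of $f$. The minimum is attained at a vertex.

There $t(f')>0$, so the vertex condition forces every coordinate to be $0$ or $t(f')$. Thus $f'=\frac{L}{|A|-1}\chi^A$ for a set $A$ with $|A|\ge2$, and $x_i\ge1$ on $A$. The left-hand side of (12) is therefore at least $c(A)+a(A)/(|A|-1)$, which is at least $\beta$. ■

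Let $H=\{1,\dots,h\}$. For $X\subseteq H$, let $A_X$ consist of $X$ and the first $2(h-|X|)$ elements of $E\setminus H$. Then $|A_X|=2h-|X|\ge h$, so $p(A_X)$ is feasible.

Given affine functions $\ell_1,\dots,\ell_h$ of one variable, call a set $X\subseteq H$ of size $u$ *lowest* if it minimizes $\sum_{i\in X}\ell_i(u)$ among the subsets of $H$ of that size.

**Lemma 5.3** *For any affine functions $\ell_1,\dots,\ell_h$, with slopes $\ell_i'$, there are $\epsilon>0$ and a valid inequality (12) that is tight at $p(A_X)$ for every lowest $X$ and has $c_i=4-\epsilon\ell_i'$ for $i\in H$.*

Proof. Start with $\beta^0=4h^2$ and

$$\begin{aligned}
c^0_i&=4,& a^0_i&=4(h-1)^2&&(i\in H),\\
c^0_{h+l}&=0,& a^0_{h+l}&=4h^2-4h+2l-1&&(1\le l\le n-h).
\end{aligned}$$

If $A$ has $u$ elements in $H$ and $v$ elements outside $H$, then

$$\begin{aligned}
\sigma^0(A)&\ge(u+v-1)(4u-4h^2)+4(h-1)^2u+(4h^2-4h)v+v^2\\
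&=(2u+v-2h)^2.
\end{aligned}$$

Equality holds exactly when the $v$ elements are the first ones of $E\setminus H$. So $\sigma^0$ vanishes on the sets $A_X$ and is positive on all other sets of size at least two.

We now define a perturbation $(c^1,a^1,\beta^1)$. For $i\in H$, determine $c_i^1=-\ell_i'$ and $a_i^1$ by the identity

$$(2h-1-u)c_i^1+a_i^1=\ell_i(u).$$

Let $c^1=0$ outside $H$. For $|X|=u$ we then have

$$\sigma^1(A_X)=\sum_{i\in X}\ell_i(u)-(2h-1-u)\beta^1+\sum_{l=1}^{2(h-u)}a^1_{h+l}.$$

Choose $\beta^1$ so that this is zero for $u=h$. Then, for $u=h-1,\dots,0$ in turn, choose the two new terms of the last sum so that the minimum of $\sigma^1(A_X)$ over $|X|=u$ is zero.

For small $\epsilon>0$, the data $(c^0,a^0,\beta^0)+\epsilon(c^1,a^1,\beta^1)$ satisfy the hypotheses of Lemma 5.2, and $\sigma(A_X)=0$ for every lowest $X$. ■

Proof of Theorem 5.1. Define integer *test values* $\xi_1<\eta_1<\xi_2<\cdots<\xi_{s-1}$ by

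$$\xi_1=1,\qquad\eta_i=\xi_i+y_i,\qquad\xi_{i+1}=\eta_i+y_i'.$$

By hypothesis, $\xi_{s-1}\le h-s+1$. Define the first $s$ functions by

$$\ell_1=0,\qquad\ell_{i+1}(u)-\ell_i(u)=\Delta_i(\xi_i-u).$$

The signs of these differences give the order of the $s$ functions at the test values. At $u=\xi_i$, the functions $\ell_i$ and $\ell_{i+1}$ tie for the smallest value. At $u=\eta_i$, the function $\ell_{i+1}$ is smallest, and $\ell_i$ and $\ell_{i+2}$ tie for second place because $\Delta_iy_i=\Delta_{i+1}y_i'$.

The remaining $h-s$ functions will move each tie at $u$ to position $u$ in the order. Put $b(\xi_i)=\xi_i-1$ and $b(\eta_i)=\eta_i-2$. Along the test values, $b$ is nondecreasing and lies between $0$ and $h-s$. For $1\le l\le h-s$, let $\tau_l$ be the first test value at which $b\ge l$, or $h+1$ if there is none. Set

$$\ell_{s+l}(u)=\Lambda\big(\tau_l-u-\tfrac12\big).$$

For large $\Lambda$, at each test value $u$ exactly $b(u)$ of these functions lie below all of $\ell_1,\dots,\ell_s$, and the rest lie above all of them. Consequently:

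- two lowest sets of size $\xi_i$ differ only by exchanging $i$ and $i+1$;
- two lowest sets of size $\eta_i$ differ only by exchanging $i$ and $i+2$.

Take the inequality given by Lemma 5.3. It is a nonnegative combination of facet-defining inequalities, each tight wherever it is tight on $F$. Since $c_2-c_1=\epsilon\Delta_1>0$, one of these, with data $(c^*,a^*,\beta^*)$, has $c_2^*>c_1^*$. Scale it so that $c_2^*-c_1^*=\Delta_1$, and write

$$\ell_i^*(u)=(2h-1-u)c_i^*+a_i^*,\qquad\Delta_i^*=c_{i+1}^*-c_i^*.$$

This facet has $\sigma^*(A_X)=0$ for every lowest $X$. The first exchange gives $\ell_i^*(\xi_i)=\ell_{i+1}^*(\xi_i)$, and hence

$$\ell_{i+1}^*(u)-\ell_i^*(u)=\Delta_i^*(\xi_i-u).$$

The second gives $\ell_i^*(\eta_i)=\ell_{i+2}^*(\eta_i)$, that is, $\Delta_i^*y_i=\Delta_{i+1}^*y_i'$. By induction, $\Delta_i^*=\Delta_i$ for $1\le i<s$. ■

**Corollary 5.4** *If $n\ge\max\{24,3L+6\}$, then $F_n(L)$ has a facet with more than $n/12$ distinct capacity coefficients. In any scaling that makes these coefficients integral, the largest is at least $2^{\lfloor n/12\rfloor}-1$.*

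Proof. Apply Theorem 5.1 with $s=\lfloor n/12\rfloor+1$, $\gamma_i=2^{i-1}$, $y_i=2$, $y_i'=1$ and $h=\lfloor n/3\rfloor$. The facet has $0\le c_1<\cdots<c_s$ and $c_s-c_1=(2^{s-1}-1)(c_2-c_1)$. ■

### 5.1 Remaining questions

For fractional $L$ we have not determined $\delta(n,L)$. Theorem 3.3 bounds it from below, and our only upper bound is $n$. For the values of $L$ in Proposition 3.4 these bounds differ by two. We do not know whether the lower bound, or $1$ if that is larger, is always exact.

Infinite rank rules out a finite derivation, but it does not rule out good approximation. Iterated split closures of a rational polyhedron converge to its mixed-integer hull [10]. It would be useful to know the rate of this convergence for $F_n(L)$.
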